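# Posterior Condensation: A Dimension Threshold for Bayesian Prediction with Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed input dimension, a sufficiently wide two-layer ReLU network with weight decay can be trained to global optimality in polynomial time. We ask whether width also makes Bayesian prediction tractable. We answer this question for Gaussian priors on both layers in the mean-field scaling, and the answer depends on the input dimension $d$. For $d\le 3$, a convex program approximates the posterior prediction in polynomial time once the width is polynomially large. For $d=4$, approximating the posterior mean is NP-hard up to a stretched-exponential width. For $d\ge5$, it is NP-hard at every large width and in the infinite-width limit. The cause is condensation: a few neurons carry most of the output, and the posterior favors the sparsest of many equally good fits. We also prove, unconditionally, that for $d\ge5$ the posterior variance need not vanish and the Poincaré constant can grow at least linearly with the width.

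## 1 Introduction

Width changes the complexity of training. Fitting a ReLU network of prescribed width is NP-hard already in two dimensions [1]. With more neurons than samples, however, weight decay training becomes a convex program of polynomial size in every fixed dimension [2]. Its solution is a mode of the Bayesian posterior under a Gaussian prior.

Bayesian prediction requires an average over that posterior, and the lack of polynomial-time guarantees for this average is a long-standing obstacle [3]. Several results show that width helps [3–7]. They either keep the posterior close to a Gaussian or impose regularity conditions that fail for a ReLU neuron with trainable inner and outer weights. To our knowledge, it has remained open whether any width makes the standard Gaussian ReLU model tractable in the feature learning regime, even in fixed dimension. We show that polynomial width suffices when $d\le3$ and, unless P = NP, in no other dimension.

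## 2 Mean-Field Bayesian ReLU Networks

**Table 1:** Comparison with prior work ($n$: samples, $d$: input dimension, $m$: width, $R$: instance size, $\beta$: inverse temperature).

| | Task | Dimension | Width | Result |
|---|---|---|---|---|
| [1] | Training | $2$ | Prescribed | NP-hard |
| [2] | Posterior mode | Fixed | $m>n$ | Polynomial time |
| [3] | Sampling, fixed outer weights | Any | $md\gtrsim(\beta n)^2$ | Log-concave coupling |
| [6] | Sampling, Lipschitz neurons | Any | Any | Uniform log-Sobolev inequality |
| **Ours** | Posterior mean | $d\le3$ | $m\ge \mathrm{poly}(R)$ | Polynomial time |
| **Ours** | Posterior mean, sampling | $d=4$ | $R\le m\le e^{R^{1/6}}$ | NP-hard |
| **Ours** | Posterior mean, sampling | $d\ge5$ | $m\ge R$ | NP-hard |

**Notation and preliminaries:** We write $(t)_+=\max\{t,0\}$ and use $\|\cdot\|$ for Euclidean and operator norms. Integrals in $\omega$ are taken against the uniform probability measure on the unit sphere of $\mathbb R^d$. The dimension $d$ is fixed throughout.

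The network and its prior are
$$f(x)=\frac1m\sum_{j=1}^m a_j\,(w_j^\top x)_+,\qquad (a_j,w_j)\overset{\text{iid}}{\sim}\pi:=N(0,I_{d+1}).$$
Given $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\tau>0$, the posterior is
$$d\mu_m\ \propto\ \exp\Big(-\frac{m}{2\tau}\|f(X)-y\|^2\Big)\,d\pi^{\otimes m}.\tag{1}$$
The prediction problem is to approximate $\mathbb E_{\mu_m}f(x_*)$ at a test point $x_*$. An instance has *size at most* $R\ge2$ if $n,\|X\|_F,\|y\|,\|x_*\|,\tau,1/\tau\le R$.

**Remark 1.** The measure (1) is the stationary law of Langevin training with weight decay in the mean-field scaling [6, 8, 9]. As in [2], there are no separate biases. A bias can be appended as a coordinate, and it then counts toward $d$.

### 2.1 Our Contributions

- For $d\le3$, we approximate the posterior prediction by a convex program with error $\mathrm{poly}(R)/\sqrt m$ (Theorem 1).
- For $d\ge4$, we prove that prediction and sampling are NP-hard at arbitrarily large polynomial widths, where a posterior mode can be found in polynomial time. All numbers in the instances are polynomially bounded integers (Theorem 2 and Corollary 1).
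- For $d\ge5$, one instance works at all large widths. Such an instance also rules out a deterministic mean-field limit and a width-uniform Poincaré inequality (Corollary 2).

### 2.2 Overview of Our Results

Following the convex formulations in [2, 10], we describe a neuron by the sign of $a$ and the vector $u=|a|w$. Set
$$\rho=\|u\|,\qquad \phi=a(Xw)_+\in\mathbb R^n,\qquad \psi_v(u)=v^\top(Xu)_+ .$$
The dual feasible set of weight decay training is
$$\mathcal K=\{v\in\mathbb R^n:\ |\psi_v(\omega)|\le1\text{ for all unit }\omega\}.$$
Let $M(v)=\mathbb E_\pi e^{v^\top\phi}$. When it is finite, define $d\pi_v=e^{v^\top\phi}d\pi/M(v)$.

**Lemma 1.**

*(a) For $v\in\mathcal K$, we have $M(v)=\int(1-\psi_v(\omega)^2)^{-d/2}d\omega\ge1$.*

*(b) If $M(v)<\infty$, then*
$$d\mu_m=\frac1Z\,e^{-\|\zeta\|^2/(2m\tau)}\,d\pi_v^{\otimes m},\qquad \zeta=\sum_j\phi_j-m(y-\tau v),\tag{2}$$
*where $Z$ is the normalizing constant.*

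*(c) Under $\pi$, the sign of $a$ is uniform and independent of $u$. For $\rho\ge1$, the density of $u$ is within constant factors of $\rho^{-d/2}e^{-\rho}$.*

All proofs are in the appendix. Lemma 1 leads to the dual problem
$$\max_{v\in\mathcal K}\ D(v):=v^\top y-\frac\tau2\|v\|^2-\log M(v).\tag{3}$$
Without its last term, (3) is the dual of weight decay training.

The threshold has the following informal explanation. Since $\psi_v$ is piecewise linear, it can reach the value one at a conical peak. Near such a peak, the gradient of $M$ behaves like $\int_0^1t^{-d/2-1}t^{d-2}dt$, which diverges exactly when $d\le4$. In that case $\log M$ keeps the solution of (3) inside $\mathcal K$, although only by an exponentially small margin when $d=4$.

When $d\ge5$, the solution can reach the boundary. The tilt then cancels the factor $e^{-\rho}$ along each peak and leaves a power law. The posterior pays for every peak at which it places a large neuron, and we use this cost to encode vertex cover.

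## 3 Networks with at most four inputs

**Theorem 1.** *Let $d\le4$ and let the instance have size at most $R$. Problem (3) has a unique solution $v$, which lies in the interior of $\mathcal K$. Define*
$$\bar f(x)=\frac d{M(v)}\int\frac{\psi_v(\omega)\,(x^\top\omega)_+}{(1-\psi_v(\omega)^2)^{d/2+1}}\,d\omega .$$
*There is a constant $C$ such that, for all $m$,*
$$\mathbb E_{\mu_m}|f(x_*)-\bar f(x_*)|\le\begin{cases}R^C/\sqrt m,&d\le3,\\ \exp(R^C)/\sqrt m,&d=4.\end{cases}$$
*For $d\le3$, the value $\bar f(x_*)$ can be computed to accuracy $\varepsilon$ in time polynomial in $R$, $1/\varepsilon$ and the input length.*

## 4 Networks with at least four inputs

Call a width $m$ *admissible* if $m\ge R$ and, when $d=4$, also $m\le\exp(R^{1/6})$.

**Theorem 2.** *Fix $d\ge4$. A polynomial-time algorithm maps each Boolean formula to an integer instance $(X,y,\tau,x_*)$, a polynomially bounded size bound $R$, and an integer $\vartheta$, such that for every admissible $m$:*

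- *if the formula is satisfiable, then $\mathbb E_{\mu_m}f(x_*)\le\vartheta-2$ and $\mu_m(f(x_*)<\vartheta)\ge0.99$;*
- *otherwise, $\mathbb E_{\mu_m}f(x_*)\ge\vartheta+2$ and $\mu_m(f(x_*)>\vartheta)\ge0.99$.*

**Corollary 1.** *Fix $d\ge4$ and an integer $C\ge1$. At width $m=R^C$, approximating the posterior mean within additive error one is NP-hard. Sampling within total variation $1/4$ in polynomial time is impossible unless NP = RP. For $d\ge5$, it is also NP-hard to output a number within one of any limit point of $\mathbb E_{\mu_m}f(x_*)$ as $m\to\infty$.*

**Corollary 2.** *For $d\ge5$, there are a fixed instance and $c>0$ such that, for all large $m$, $\operatorname{Var}_{\mu_m}f(x_*)\ge c$ and the Poincaré constant of $\mu_m$ is at least $cm$.*

Appending zero coordinates to all inputs does not change the law of the prediction. We therefore assume $d\in\{4,5\}$.

### 4.1 Encoding vertex cover in the training data

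We use the following consequence of the PCP theorem [11, 12]. For some $\gamma_0\in(0,1]$, satisfiability reduces to distinguishing $\mathrm{vc}\le k$ from $\mathrm{vc}\ge(1+\gamma_0)k$. Here $\mathrm{vc}$ is the vertex cover number of a graph of maximum degree three, and satisfiable formulas give the first case.

Let the graph have vertex set $V$, no isolated vertices, and $N$ edges. We may assume $N/3\le k\le N$, and we make $N$ large by taking disjoint copies. Let $K$ be an odd integer within one of $(1+\gamma_0/2)k$, and put $\gamma=\gamma_0/7$. Then $3\le K\le2N$, and the two cases imply
$$\mathrm{vc}\le K-\gamma N\qquad\text{or}\qquad \mathrm{vc}\ge K+\gamma N.\tag{4}$$

From now on, $\Pi$ denotes a bound $N^{O(1)}$ that may change from line to line. It never depends on $m$ or on the parameters
$$\tau=N^{C_1},\qquad\Lambda=N^{C_2},\qquad B=N^{C_3}.$$
The integers $C_1,C_2,C_3$ are chosen sufficiently large, in this order.

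**Assignments.** The *facilities* are the elements of $V\cup\{\star\}$. Their prices are $K_S=1$ for $S\in V$ and $K_\star=K$. Each edge $e$ divides one unit among its endpoints and $\star$, with shares $t_{eS}\ge0$. These assignments form a product $\mathcal T$ of $N$ triangles. Define
$$L_S(t)=\sum_et_{eS},\qquad \mathrm{cost}(t)=\sum_{S:\,L_S(t)\ge1/4}K_S.$$
The facilities counted in the cost are called *open*. Every edge has an open facility. Hence the minimum cost is $\mathrm{OPT}=\min\{\mathrm{vc},K\}$, and it is attained at a vertex of $\mathcal T$.

**A bipartite graph.** Put the edges $e$ and a root on the left, and the facilities on the right. Join each $e$ to its three facilities. Join each facility $S$ to the root by a path of odd length $K_S$ with new internal nodes.

We call the edges of this bipartite graph *cells*. Their number $G$ is at most $7N$. Each cell $c$ has two *atoms*, $(c,+)$ and $(c,-)$, and $q$ denotes a generic atom. The *marginals* of a vector $z\in\mathbb R^{2G}$ are the pair sums $z_c^++z_c^-$ and, for each node, the sum of $z_c^+$ over its incident cells.

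Define an affine map $t\mapsto\lambda(t)\in\mathbb R^{2G}$ as follows, counting path cells from $S$.

| Cell | $\lambda^+$ | $\lambda^-$ |
|---|---|---|
| $(e,S)$ | $\Lambda t_{eS}$ | $\Lambda(2-t_{eS})$ |
| Odd cell on the path of $S$ | $\Lambda(N+1-L_S)$ | $1+\Lambda L_S$ |
| Even cell on the path of $S$ | $1+\Lambda L_S$ | $\Lambda(N+1-L_S)$ |

The marginals of $\lambda(t)$ are constant on the affine hull of $\mathcal T$. At the root, this follows from $\sum_SL_S=N$.

**Proposition 1.** *In polynomial time, one can construct integer vectors $p_q\in\mathbb R^d$ on distinct rays and an integer matrix $X$, with $n$ and all norms at most $\Pi$, as follows. Let $A$ have columns $A_q=(Xp_q)_+$, and let $\mathcal R=\bigcup_q\mathbb R_{\ge0}\,p_q$.*

*(a) There are an explicit $v^0$ with $\|v^0\|\le\Pi$ and a number $\kappa\in[1/\Pi,1/4]$ such that $\psi_{v^0}(p_q)=\|p_q\|$ for all $q$, and*
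$$-\tfrac12\|u\|\le\psi_{v^0}(u)\le\|u\|-2\kappa\operatorname{dist}(u,\mathcal R)\qquad\text{for all }u.$$

*(b) If the marginals of $z$ vanish, then $Az=0$. For every $z$, each marginal has absolute value at most $\Pi\|Az\|$.*

*(c) For every cell $c_*$, there is an explicit integer $x_*$ with $\|x_*\|\le\Pi$ such that $\sum_qz_q(x_*^\top p_q)_+=2z^+_{c_*}$ whenever the marginals of $z$ vanish.*

Take $c_*$ to be the second cell on the path of $\star$. By (b) and (c), there are an integer vector $b$ and an integer $c_0$ such that, on the affine hull of $\mathcal T$,
$$A\lambda(t)=b,\qquad\sum_q\lambda_q(t)(x_*^\top p_q)_+=c_0+2\Lambda L_\star(t).\tag{5}$$
The labels and the threshold are
$$y=\tau v^0+Bb+\epsilon,\qquad\vartheta=B(c_0+2\Lambda),$$
where $\|\epsilon\|_\infty\le1$ rounds $y$ to integers. This instance has size at most $R=B^3$.

### 4.2 What the posterior selects

Before rounding, $v^0$ certifies that every $t\in\mathcal T$ gives an optimal weight decay solution. The training objective thus ignores the cost of $t$. The next result shows that the posterior nearly minimizes it.

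**Proposition 2.** *Let $m$ be admissible, and consider the inequality*
$$\big|f(x_*)-B\,(c_0+2\Lambda L_\star(t))\big|\le B.\tag{6}$$

*(a) With posterior probability at least $1-2N^{-N}$, it holds for some $t\in\mathcal T$ with $\mathrm{cost}(t)<\mathrm{OPT}+\gamma N$.*

*(b) For each vertex $t$ of $\mathcal T$, it holds with posterior probability at least $N^{-O(N)}$, uniformly in $m$.*

## 5 Related Work

Hron et al. [4] show that a reparameterized posterior approaches a Gaussian in the kernel regime. Tiwary et al. [5] prove Poincaré bounds that approach the Gaussian constant as the width grows. McDonald and Barron [3] fix the outer weights and bound the inner ones. In the mean-field scaling, Chewi et al. [6] and Wang [7] prove log-Sobolev inequalities uniform in the width for convex energies, under regularity conditions. The result of [6] covers ReLU neurons with fixed outer weights. Corollary 2 shows that it cannot extend to trainable outer weights. Problem (3) is an instance of the duality in [9], and the comparison with a product measure in Theorem 1 follows Nitanda [13].

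Earlier hardness results for training use a restricted width [1] or a growing dimension [14]. Neither applies in our setting, where training is easy. Talwar [15] separates sampling from optimization using specially constructed potentials. Our separation holds for the usual weight decay objective.

Through a saddle-point analysis, van Meegen and Sompolinsky [16] found that Bayesian ReLU networks can encode a task in a few outlier neurons. Vogel [17] proves large deviation principles for Gaussian ReLU networks. Condensation at a critical tilt is classical for zero range processes [18]. Our truncation argument uses the standard method for heavy-tailed sums [19], and rare events for such sums are known to use the fewest large jumps [20]. The hardness of concave-cost flows is also classical [21]. Our contribution is to realize such a flow problem with ReLU data in fixed dimension, control the posterior uniformly in the width, and identify the dimension threshold.

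## 6 Concluding Remarks

Polynomial width makes weight decay training tractable in every fixed dimension. For mean-field Bayesian prediction it does so only up to dimension three, unless P = NP, and from dimension five no width suffices.

These are worst-case results with large polynomial exponents. The construction uses exact incidences among the inputs, so it does not settle the problem for random data. Theorem 1 computes predictions and does not sample weights in total variation. For $d=4$, it proves convergence at exponential width, but we make no running-time claim for evaluating the limit.

## A Appendix

### A.1 Proof of Lemma 1

Integrating over $a$ gives $M(v)=\mathbb E\exp(\|w\|^2\psi_v(\omega)^2/2)$ with $\omega=w/\|w\|$. Part (a) follows from the moment generating function of the chi-squared law. Part (b) follows by expanding the square in (2).

For (c), the claim about the sign follows from symmetry. Substituting $a=\sqrt\rho\,e^t$, the density of $u$ is a constant multiple of
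$$\int_0^\infty a^{-d}e^{-a^2/2-\rho^2/(2a^2)}da=\rho^{(1-d)/2}e^{-\rho}\int_{\mathbb R}e^{(1-d)t-\rho(\cosh2t-1)}dt .$$
For $\rho\ge1$, the last integral has order $\rho^{-1/2}$. The upper bound uses $\cosh2t-1\ge2t^2$, and the lower bound uses the interval $|t|\le\rho^{-1/2}$. ∎

### A.2 Proof of Theorem 1

**Distance from the boundary.** The function $D$ is $\tau$-strongly concave, and it is upper semicontinuous by Fatou's lemma. It therefore has a unique maximizer $v\in\mathcal K$. Since $D(v)\ge D(0)=0$, we have $\|v\|\le2\|y\|/\tau\le2R^2$. Let $\eta=1-\max_\omega|\psi_v(\omega)|$, with the maximum attained at $\omega_0$.

For $0<s<1$, put $I_p=\int(1-s^2\psi_v^2)^{-p}d\omega$. The concave function $s\mapsto D(sv)$ is nondecreasing on $[0,1]$, so
$$d\Big(\frac{I_{d/2+1}}{I_{d/2}}-1\Big)=s\,\partial_s\log M(sv)\le\|v\|\|y\|\le2R^3.$$
Jensen's inequality gives $I_{d/2}\le I_{d/2+1}^{d/(d+2)}$. Hence $I_{d/2+1}\le(1+2R^3)^{d/2+1}$, and this bound persists as $s\uparrow1$.

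The function $\psi_v$ is $2R^3$-Lipschitz, so $1-\psi_v(\omega)^2\le4R^3(\eta+\|\omega-\omega_0\|)$. It follows that
$$\int(\eta+\|\omega-\omega_0\|)^{-d/2-1}d\omega\le R^{O(1)}.$$
For $d\le4$, the left side is infinite if $\eta=0$. Otherwise it is at least $c\,\eta^{d/2-2}$ for $d\le3$, and at least $c\log(1/\eta)$ for $d=4$. Thus
$$1/\eta\le R^{O(1)}\quad(d\le3),\qquad1/\eta\le\exp(R^{O(1)})\quad(d=4).\tag{7}$$

**Finite width.** Since $v$ is interior, $y-\tau v=\mathbb E_{\pi_v}\phi$. Adding $x$ as a row with dual coordinate zero and differentiating Lemma 1(a) gives $\bar f(x)=\mathbb E_{\pi_v}[a(w^\top x)_+]$. Also,
$$\mathbb E_{\pi_v}e^{\eta\rho/2}\le\mathbb E_\pi e^{(1-\eta/2)\rho}\le2(2/\eta)^{d/2}.$$
Consequently, for some $\Gamma=(R/\eta)^{O(1)}$, we have $\mathbb E_{\pi_v}\|\phi\|^2\le\Gamma$ and
$$\log\mathbb E_{\pi_v}e^{t(a(w^\top x_*)_+-\bar f(x_*))}\le\Gamma^2t^2\qquad(|t|\le1/\Gamma).$$
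The vector $\zeta$ in (2) is centered under $\pi_v^{\otimes m}$, so Jensen's inequality gives $Z\ge e^{-\Gamma/(2\tau)}$. The density in (2) is at most $1/Z$. Taking $t=\pm1/(\Gamma\sqrt m)$ yields
$$\frac{\sqrt m}\Gamma\,\mathbb E_{\mu_m}|f(x_*)-\bar f(x_*)|\le\log\mathbb E_{\mu_m}e^{\sqrt m|f(x_*)-\bar f(x_*)|/\Gamma}\le\frac\Gamma{2\tau}+2.$$
With (7), this proves the error bounds.

**Computation.** Let $d\le3$, and let $\eta_0=R^{-O(1)}$ be the lower bound on $\eta$ from (7). Partition the sphere into $\mathrm{poly}(1/\varepsilon')$ pieces of diameter at most $\varepsilon'$, with one sample point in each. Optimize over the vectors $v'$ with $\|v'\|\le2R^2$ and $|\psi_{v'}|\le1-\eta_0/2$ at the sample points. This convex set contains $v$ and the ball of radius $1/(2R)$ about zero.

If $\varepsilon'\le\eta_0/(8R^3)$, every such $v'$ satisfies $|\psi_{v'}|\le1-\eta_0/4$ on the whole sphere. The integrands defining $M$ and $\bar f$ are then bounded by $R^{O(1)}$ and are $R^{O(1)}$-Lipschitz in $(v',\omega)$. Replacing the integrals by Riemann sums causes error $R^{O(1)}\varepsilon'$.

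The discretized objective is concave, because a sum of log-convex functions is log-convex. The ellipsoid method therefore finds $v'$ with $D(v')\ge D(v)-R^{O(1)}\varepsilon'$ in polynomial time. Strong concavity gives $\|v'-v\|\le R^{O(1)}\sqrt{\varepsilon'}$. Taking $\varepsilon'=\varepsilon^2R^{-O(1)}$ finishes the proof. ∎

### A.3 Proof of Proposition 1

We give the construction for $d=5$ and write $u=(u_0,\bar u,u_4)$ with $\bar u=(u_1,u_2,u_3)$. For $d=4$, delete the last coordinate and every term involving it.

Number the nodes on each side of the bipartite graph from one, so that a cell is a pair $c=(k,l)$. Set
$$\nu_c=1+k^2+l^2,\qquad o_c=\frac{(2k,\,2l,\,1-k^2-l^2)}{\nu_c},\qquad p_c^\pm=\nu_c(\pm1,o_c,0).$$
The $o_c$ are distinct unit vectors with positive first coordinates. Their denominators are at most $\Pi$, so the lines they span are separated by angles at least $1/\Pi$.

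We use the identity
$$\mathsf t(\alpha,\beta):=(|\alpha|-|\beta|)_+=(\beta+\alpha)_++(\beta-\alpha)_+-2(\beta)_+.\tag{8}$$

**Peaks in $\mathbb R^3$.** For each cell $c$, choose $2G$ pairwise nonparallel integer vectors $n_{c,i}\perp o_c$ of norm at most $\Pi$, none orthogonal to any other $o_{c'}$. To find them, take independent integer vectors $n',n''\perp o_c$ of norm at most $\Pi$ and consider $n'+in''$ for $1\le i\le3G$. Each other cell excludes at most one value of $i$.

Let $\Delta_c=\operatorname{dist}(\bar u,\mathbb Ro_c)$ and $\mathcal C_c=\{\bar u:\Delta_c\le\varepsilon_1\|\bar u\|\}$. Choose $\varepsilon_1=1/\Pi\le1/2$ so small that:

- these double cones meet only at zero;
- $|n_{c,i}^\top\bar u|\ge\|\bar u\|/\Pi$ on $\mathcal C_{c'}$ for every $c'\ne c$;
- on $\mathcal C_c$, the coordinate $u_1$ has the sign of $o_c^\top\bar u$, and $|u_1|\ge\|\bar u\|/\Pi$.

Any two of the $n_{c,i}$ span $o_c^\perp$ and have Gram determinant at least one. After multiplying all of them by an integer at most $\Pi$, we therefore have two further properties. First, $|n_{c,i}^\top\bar u|\ge\|\bar u\|$ on every other cone. Second, for every $\bar u$, all but at most one index $i$ satisfy $|n_{c,i}^\top\bar u|\ge\Delta_c/\varepsilon_1$.

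Define
$$g_c(\bar u)=\frac1{2G}\sum_{i=1}^{2G}\mathsf t(o_c^\top\bar u,\ n_{c,i}^\top\bar u),\qquad g=\sum_cg_c\ge0.$$
Then $g_c(o_{c'})=\mathbb 1[c=c']$. Outside the cones, each $g_c$ has at most one nonzero term, so $g\le\|\bar u\|/2$. On $\mathcal C_c$, we have $\Delta_c\le|o_c^\top\bar u|$, and hence
$$g=g_c\le|o_c^\top\bar u|-\Delta_c/2.$$

**The data.** Put $\kappa_1=1/(10G)$ and
$$\psi(u)=\frac{|u_0|+g(\bar u)}{\sqrt2}+\kappa_1\Big(g(\bar u)-|u_0|-2\sum_c\mathsf t(o_c^\top\bar u,u_0)-(-u_1)_+-|u_4|\Big).$$
By (8), this is a linear combination of functions $(x^\top u)_+$. Each vector $x$ either has $x_0=0$, equals $(\pm1,0,0,0,0)$, or equals $(1,\pm o_c,0)$. Scale these vectors by positive integers at most $\Pi$ to make them integral, and take them as rows of $X$.

Add the rows $(-i,1,0,-i,0)$ and $(-i,0,1,-i,0)$ for $0\le i\le G+1$, with coefficient zero. This defines $X$ and $v^0$ with $\psi_{v^0}=\psi$.

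**Part (a).** At $p_c^\pm$, we have $g=|u_0|=\nu_c$ and the bracket vanishes. Thus $\psi(p_c^\pm)=\sqrt2\,\nu_c=\|p_c^\pm\|$. Everywhere,
$$\psi(u)\ge-\kappa_1(2G+3)\|u\|\ge-\|u\|/2.$$
If $\bar u$ lies outside the cones, then $\psi(u)\le(\sqrt{5/8}+1/20)\|u\|\le0.85\|u\|$.

If $\bar u\in\mathcal C_c$, put $\alpha=|o_c^\top\bar u|$. Since $(|u_0|+\alpha)/\sqrt2\le\|u\|$,
$$\psi(u)\le\|u\|-\kappa_1\Big(\Delta_c+\big|\alpha-|u_0|\big|+(-u_1)_++|u_4|\Big).$$
When $o_c^\top\bar u\ge0$, this bracket is at least the distance from $u$ to one of the points $\alpha(\pm1,o_c,0)\in\mathcal R$. Otherwise $(-u_1)_+\ge\|\bar u\|/\Pi$, so the bracket is at least $\|u\|/\Pi$. Since $\operatorname{dist}(u,\mathcal R)\le\|u\|$, part (a) follows.

**Part (b).** Call a function of $c=(k,l)$ *separable* if it is a function of $k$ plus a function of $l$. Every linear function of $p_c^+$ or $p_c^-$ is separable. A row $x$ annihilates all $z$ with vanishing marginals provided that
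$$(x^\top p_c^+)_+-(x^\top p_c^-)_+$$
is separable.

If $x_0=0$, this difference is zero. For the rows $(\pm1,0,0,0,0)$ and $(1,\pm o_{c'},0)$, each of $x^\top p_c^+$ and $x^\top p_c^-$ has a fixed weak sign as $c$ varies. The difference is therefore separable. For $x=(-i,1,0,-i,0)$,
$$(x^\top p_c^+)_+=2(k-i)_+,\qquad(x^\top p_c^-)_+=2k+2i(k^2+l^2),\tag{9}$$
and both are separable. The remaining rows are symmetric in $k$ and $l$.

Conversely, the combination of rows defining $g_c$ maps $Az$ to $\nu_c(z_c^++z_c^-)$. The second difference in $i$ of (9) is $2\cdot\mathbb 1[k=i]$ on plus atoms and zero on minus atoms. This recovers the left node sums, and the right node sums follow in the same way. All coefficients used are at most $\Pi$.

**Part (c).** For $c_*=(k_*,l_*)$, let $\varrho=k_*^2+l_*^2$ and $x_*=(-\varrho,2k_*,2l_*,2-\varrho,0)$. Then
$$x_*^\top p_c^+=2-2(k-k_*)^2-2(l-l_*)^2,$$
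whose positive part is $2\cdot\mathbb 1[c=c_*]$. Moreover,
$$x_*^\top p_c^-=2+2(\varrho-1)(k^2+l^2)+4(kk_*+ll_*)$$
is positive and separable. It contributes nothing when the marginals vanish. ∎

### A.4 Proof of Proposition 2

**Step 1: Supports.** At a vertex of $\mathcal T$, each edge chooses one facility. The support $J$ of the corresponding $\lambda(t)$ consists of all atoms except the $2N$ plus atoms of the unchosen cells $(e,S)$. Its size $r=2G-2N$ lies between $N$ and $14N$. We claim that
$$\|z\|\le\Pi\|Az\|\ \text{ for }z\text{ supported on }J,\qquad\operatorname{range}A_J=\operatorname{range}A.\tag{10}$$

The node sum at $e$ gives its one remaining plus coordinate. The node sums at $S$ and along its path then give the other plus coordinates, and the pair sums give the minus coordinates. Errors accumulate additively, so Proposition 1(b) proves the inequality. By (5), $\ker A$ has dimension at least $2N$. The $r$ independent columns of $A_J$ therefore span the range of $A$.

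**Step 2: One tilted neuron.** If $a>0$, let $sp_q$ be a nearest point of $\mathcal R$ to $u$, and put $\xi=u-sp_q$. When $s>0$, we call $q$ the *type* of the neuron; in that case $\xi\perp p_q$. If $a<0$, put $s=0$ and $\xi=u$. In both cases,
$$\phi=sA_q+\chi,\qquad\|\chi\|\le\|X\|\|\xi\|.$$

Consider $v=v^0+\delta$, where $A^\top\delta=0$ and $\|\delta\|\le\kappa/\|X\|$. Then $v^\top A_q=\|p_q\|$ and $\delta^\top\phi=\delta^\top\chi$. Proposition 1(a) gives
$$\rho-\Pi\|\xi\|\le v^\top\phi\le\rho-\kappa\|\xi\|.\tag{11}$$

We next show that $\mathbb E_\pi e^{\rho-\kappa\|\xi\|/2}\le\Pi$. The region $\rho<1$ contributes $O(1)$. On $\rho\ge1$, Lemma 1(c) bounds the integrand, including the prior density, by a constant times $\max\{1,s\}^{-d/2}e^{-\kappa\|\xi\|/2}$. For each type, integrate in the coordinates $(s,\xi)$, whose Jacobian is $\|p_q\|$, and use $d/2>1$. Where $s=0$, integrate over $\xi=u$. This proves the bound.

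Thus $1\le M(v)\le\Pi$. Uniformly in $\delta$, and for $s\ge1$ in the two density bounds,
$$\mathbb E_{\pi_v}e^{\kappa\|\xi\|/2}\le\Pi,\tag{12}$$
$$\pi_v(\text{type }q,\,ds,\,d\xi)\le\Pi\,s^{-d/2}e^{-\kappa\|\xi\|}\,ds\,d\xi,\tag{13}$$
$$\pi_v(\text{type }q,\,ds,\,\|\xi\|\le1)\ge\Pi^{-1}s^{-d/2}\,ds.\tag{14}$$
For (14), restrict to $a>0$ and $\|\xi\|\le1/\Pi$. There the nearest ray is that of $q$, we have $\rho\le\Pi s$, and (11) gives $v^\top\phi\ge\rho-1$.

**Step 3: Choice of the tilt.** Let $P$ be the orthogonal projection onto the range of $A$, and let $\bar\chi=\mathbb E_{\pi_v}\chi$. By (12), $\|\bar\chi\|\le\Pi$. The map
$$\delta\longmapsto\tau^{-1}(I-P)(\epsilon-\bar\chi)$$
is continuous by dominated convergence. For large $C_1$, it maps the ball of Step 2 into itself. Fix $\delta$ to be a fixed point, which exists by Brouwer's theorem.

Put $H=mB$ and $\epsilon'=P(\epsilon-\bar\chi)$, so that $\|\epsilon'\|\le\Pi$. Let $T_q$ be the sum of $s_j$ over the neurons of type $q$. Since $y-\tau v=Bb+\bar\chi+\epsilon'$, the vector in (2) is
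$$\zeta=\big(AT-Hb-m\epsilon'\big)+\sum_j(\chi_j-\bar\chi).\tag{15}$$
The first bracket lies in the range of $A$. We also have
$$\Big|mf(x_*)-\sum_qT_q(x_*^\top p_q)_+\Big|\le\|x_*\|\sum_j\|\xi_j\|.\tag{16}$$

Until Step 7, probabilities refer to $\pi_v^{\otimes m}$. The *weight* of an event is the integral of $e^{-\|\zeta\|^2/(2m\tau)}$ over it. Its posterior probability is its weight divided by $Z$.

Call a neuron *heavy* if $s>h:=H/(\tau^2\log H)$. Put $\ell=\log H$ if $d=4$ and $\ell=1$ if $d=5$. Admissibility gives $\ell\le2\sqrt B$. By (13), for large $C_3$,
$$\mathbb E\big[s\,\mathbb 1[s\le h]\big]\le\Pi\ell,\qquad m\,\mathbb P(s>h)\le m\Pi h^{1-d/2}\le\tfrac1{10}.\tag{17}$$
Indeed, $m\Pi h^{1-d/2}$ equals $\Pi\tau^2\ell/B$ for $d=4$ and $\Pi\tau^3(\log H)^{3/2}/(B\sqrt H)$ for $d=5$. The latter is small for every $m$.

Finally, let $\Omega=\sum_SK_S$ and
$$W=m^{3r/2}(H\Lambda)^{-rd/2}\Lambda^{\Omega d/2}.$$

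**Step 4: Lower bound.** Fix a vertex $t$ of $\mathcal T$ with support $J$. Designate a different neuron for each $q\in J$. Since $m\ge2r$, there are at least $(m/2)^r$ ways to do so.

Require that none of the other neurons is heavy and that, with sums over these neurons,
$$\sum_j(s_j+\|\xi_j\|)\le m\Pi\ell,\qquad\Big\|\sum_j(\chi_j-\bar\chi)\Big\|^2\le m\Pi.$$
By (12), (17) and Markov's inequality, this has probability at least $1/2$.

Condition on these neurons. By (10), there is a vector $s^*\in\mathbb R^J$ of masses for the designated neurons at which the first bracket of (15) vanishes. It satisfies
$$\|s^*-H\lambda(t)\|\le m\Pi\ell\le H/4.$$
Require the neuron designated for $q$ to have type $q$, $|s-s_q^*|\le\sqrt m$ and $\|\xi\|\le1$. Since $\lambda_q(t)\ge1$, its mass lies in $[H/2,\,2H\lambda_q(t)]$. By (14), this requirement has probability at least $\sqrt m\,(H\lambda_q(t))^{-d/2}/\Pi$.

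The designated neurons are now exactly the heavy ones, so different designations give disjoint events. On each event, $\|\zeta\|^2\le m\Pi\le m\tau$. Inequality (6) also holds, by (5), (16) and $\Pi\ell\le B$.

Among the masses $\lambda_q(t)$ with $q\in J$, exactly $\Omega-\mathrm{cost}(t)$ equal one, and the others are at most $\Pi\Lambda$. Therefore
$$\text{weight of }\{(6)\text{ holds at }t\}\ \ge\ \Pi^{-r}\,W\Lambda^{-\frac d2\mathrm{cost}(t)}.\tag{18}$$
In particular,
$$Z\ge\Pi^{-r}\,W\Lambda^{-\frac d2\mathrm{OPT}}\ge H^{-6r}.\tag{19}$$

**Step 5: Exceptional events.** Consider the three events
$$\sum_j\|\xi_j\|>H/\tau,\qquad\sum_js_j\mathbb 1[s_j\le h]>H/\tau,\qquad\|\zeta\|>H/\tau.$$
By (12), the first has probability at most $\Pi^me^{-\kappa H/(2\tau)}\le e^{-H/\tau^2}$.

For the second, apply Chernoff's bound with parameter $1/h$, using (17) and $e^x\le1+2x$ on $[0,1]$. Its probability is at most
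$$\exp\Big(\frac{2m\Pi\ell-H/\tau}{h}\Big)\le\exp\Big(-\frac H{2\tau h}\Big)=H^{-\tau/2}.$$
The third has weight at most $e^{-HB/(2\tau^3)}$.

The total weight of these events is thus at most $3H^{-\tau/2}$. By (19), this is at most $N^{-N}Z$.

**Step 6: Upper bound.** Suppose no exceptional event occurs. Let $H\hat\lambda_q$ be the total mass of the heavy neurons of type $q$. Equation (15) gives $\|A\hat\lambda-b\|\le\Pi/\tau$.

For each edge $e$, choose a facility $S$ maximizing $\hat\lambda^+_{(e,S)}$, breaking ties in a fixed order. These choices define a support $J$ as in Step 1. Let $t$ be the point of the affine hull of $\mathcal T$ with $\lambda_q(t)=\hat\lambda_q$ for $q\notin J$. By (10),
$$\|\hat\lambda-\lambda(t)\|\le\Pi/\tau\le1/10.$$
The unchosen shares of each edge are nonnegative and exceed its chosen share by at most $1/10$. The chosen share is therefore at least $1/4$, and $t\in\mathcal T$. By (5) and (16), inequality (6) holds at $t$.

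Classify configurations by the pair $(J,\mathcal O)$, where $\mathcal O$ is the set of open facilities of $t$. There are at most $3^N2^{2N+1}$ classes. Fix one, and let $k=\sum_{S\in\mathcal O}K_S$ be its cost.

For $q\in J$, we have $\hat\lambda_q\ge\underline\lambda_q$. Here $\underline\lambda_q=1/2$ for the $\Omega-k$ atoms of mass $1+\Lambda L_S$ with $S\notin\mathcal O$, and $\underline\lambda_q=\Lambda/8$ for all other atoms of $J$.

Designate the largest heavy neuron of each type $q\in J$. There are at most $m^r$ possible designations. Fix one and condition on the other neurons. If $n_q$ of these are heavy of type $q$, the designated mass satisfies $s_q\ge H\underline\lambda_q/(n_q+1)$. Hence
$$s_q^{-d/2}\le6^{n_q}(H\underline\lambda_q)^{-d/2}.\tag{20}$$

Project (15) onto the range of $A$. By (10), there is a vector $s^*$, depending only on the conditioned neurons, with
$$\|\zeta\|\ge\frac{\|s-s^*\|_1}{\Pi}-\|X\|\sum_{q\in J}\|\xi_q\|.$$
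Since $e^{-x^2/2}\le2e^{-x}$ and $\|X\|/\sqrt\tau\le\kappa/2$,
$$e^{-\|\zeta\|^2/(2m\tau)}\le2\exp\Big(-\frac{\|s-s^*\|_1}{\Pi\sqrt{m\tau}}+\frac\kappa2\sum_{q\in J}\|\xi_q\|\Big).$$
Integrating over the designated neurons with (13) and (20) gives at most
$$(\Pi\sqrt{m\tau})^r\,6^{\sum_qn_q}\prod_{q\in J}(H\underline\lambda_q)^{-d/2}.$$
By (17), $\mathbb E\,6^{\sum_qn_q}\le e^{5m\mathbb P(s>h)}\le2$. Summing over designations, we obtain
$$\text{weight of a class of cost }k\ \le\ (\Pi\tau)^r\,W\Lambda^{-dk/2}.\tag{21}$$

**Step 7: Comparison.** The factor $W$, which carries all dependence on $m$, cancels between (19) and (21). The classes of cost at least $\mathrm{OPT}+\gamma N$ have total posterior probability at most
$$3^N2^{2N+1}(\Pi\tau)^{14N}\Lambda^{-2\gamma N}\le N^{-N}$$
for large $C_2$. Together with Step 5, this proves (a).

Step 5 and (21) also give $Z\le N^{O(N)}W$. Dividing (18) by this bound and using $\mathrm{cost}(t)\le\Omega\le4N$ proves (b). ∎

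### A.5 Proof of Theorem 2

Let $t$ be as in Proposition 2(a).

In the first case of (4), $\mathrm{cost}(t)<K$. The facility $\star$ is therefore not open, and $L_\star(t)<1/4$. By (6), $f(x_*)\le\vartheta-B\Lambda$.

In the second case, $\mathrm{cost}(t)<K+\gamma N\le\mathrm{vc}$. Thus $\star$ is open, and fewer than $\gamma N$ vertices are open. At least $(1-3\gamma)N$ edges have no open endpoint, and each of them has $t_{e\star}\ge1/2$. Hence $L_\star(t)\ge2$, and (6) gives $f(x_*)\ge\vartheta+B\Lambda$.

This proves the probability statements. For the means, let $\Theta=m^{-1}\sum_j(a_j^2+\|w_j\|^2)$. By Jensen's inequality, the normalizing constant of (1) is at least $e^{-mR^3}$. Since $\mathbb E_\pi e^{(a^2+\|w\|^2)/4}\le e^d$,
$$\mu_m(\Theta>x)\le e^{m(R^3+d-x/4)},\qquad\text{so}\qquad\mathbb E_{\mu_m}\Theta^2=O(R^6)\tag{22}$$
uniformly in $m$.

We have $|f(x_*)|\le R\Theta$, and $R$ and $|\vartheta|$ are polynomial in $N$. By Cauchy–Schwarz, the excluded event of probability at most $2N^{-N}$ contributes $o(1)$ to $\mathbb E_{\mu_m}|f(x_*)-\vartheta|$. The bounds on the mean follow. ∎

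### A.6 Proof of Corollaries 1 and 2

The width $R^C$ is admissible for all large $R$. By Theorem 2, comparing an approximation of the mean with $\vartheta$ decides satisfiability. Comparing one approximate sample of $f(x_*)$ with $\vartheta$ decides it with probability at least $0.74$. This gives NP ⊆ BPP, and hence NP = RP. For $d\ge5$, the means are bounded by (22), and all their limit points obey the bounds of Theorem 2. This proves Corollary 1.

For Corollary 2, fix one constructed instance with $d=5$. Apply Proposition 2(b) to a vertex with $L_\star=0$ and to the vertex with $L_\star=N$. The prediction lies in each of two separated intervals with probability bounded below independently of $m$. Its variance is therefore bounded below.

On the other hand, the gradient with respect to all weights satisfies $\|\nabla f(x_*)\|^2\le R^2\Theta/m$ almost everywhere. By (22), its posterior expectation is $O(1/m)$ for this fixed instance. The Poincaré constant is thus at least
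$$\frac{\operatorname{Var}_{\mu_m}f(x_*)}{\mathbb E_{\mu_m}\|\nabla f(x_*)\|^2}\ge cm.\qquad∎$$
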